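# ALSO-X# is Better Than ALSO-X: A Proof by One Inequality

Claude

*Autonomous unpublished manuscript*

**Abstract.** ALSO-X and ALSO-X# approximate a distributionally robust chance constrained program (DRCCP) by minimizing a loss under an objective bound and then testing the minimizer for feasibility. The first uses the hinge loss, and the second uses the conditional value-at-risk (CVaR) loss. Jiang and Xie proved that, for the type ∞-Wasserstein ambiguity set, ALSO-X# is at least as good as ALSO-X if the hinge-loss minimizer is unique whenever its value is positive. Their proof has three branches and invokes two results on risk measures. We give a proof with no branches and no outside results. It rests on a one-line estimate: at an infeasible decision, the CVaR loss is at least the hinge loss. The estimate also shows that uniqueness is unnecessary if the two methods break ties in the same way.

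## 1 Introduction

This note concerns the DRCCP

$$
v^*=\min_{x\in\mathcal X}\Big\{c^\top x:\ \inf_{\mathbb P\in\mathcal P}\mathbb P\big\{a_i(x)^\top\tilde\xi\le b_i(x),\ \forall i\in[I]\big\}\ge 1-\varepsilon\Big\}. \tag{1}
$$

Here $\mathcal X\subseteq\mathbb R^n$ is a deterministic set, not necessarily convex, the maps $a_i$ and $b_i$ are affine, $\varepsilon\in(0,1)$ is the risk level, and $\mathcal P$ is a family of distributions of the random vector $\tilde\xi$.

### 1.1 Wasserstein Ambiguity Set

Let $\mathcal P$ be the type ∞-Wasserstein ball of radius $\theta\ge0$ around the law of a reference random vector $\tilde\zeta$. To each decision $x$, attach the random variable

$$
g_x=\max_{i\in[I]}\big\{\theta\|a_i(x)\|_*+a_i(x)^\top\tilde\zeta-b_i(x)\big\}.
$$

Following proposition 8 of [3], Jiang and Xie [4] write (1) as

$$
v^*=\min_{x\in\mathcal X\cap Z}c^\top x,\qquad Z=\big\{x:\ \mathbb P\{g_x>0\}\le\varepsilon\big\}. \tag{2}
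$$

Their theorem is stated for this formulation, so we take it as our starting point. A decision is called *feasible* if it lies in $Z$. We assume only that $\mathbb E\|\tilde\zeta\|<\infty$, which follows from the sub-Gaussian assumption of [4] and makes every expectation below finite.

### 1.2 Relevant Literature

The CVaR approximation of Nemirovski and Shapiro [5] builds on the minimization formula of Rockafellar and Uryasev [6, 7]. ALSO-X originates with Ahmed, Luedtke, Song, and Xie [1]. For convex $\mathcal X$, theorem 1 of [3] shows through duality and KKT conditions that ALSO-X is better than the CVaR approximation. ALSO-X# was introduced in [4]. It has since been combined with scenario-wise scaling [2] and compared with sequential convex approximation [8].

The main result of [4], its theorem 1, compares ALSO-X# with ALSO-X. The proof given there is the only one we know. It fixes an objective bound and distinguishes three situations.

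- If the optimal hinge loss is zero, it applies the conservativeness of the CVaR constraint [5].
- If that loss is positive and the optimal CVaR variable $\beta$ is zero, it applies uniqueness.
- If that loss is positive and $\beta$ is negative, it applies the description of an optimal $\beta$ in terms of value-at-risk [6].

All our references to [4] are to its February 2023 arXiv version. We have not consulted the text of the journal version.

### 1.3 Contributions

(i) We prove theorem 1 of [4] in full by restricting one expectation to the event of constraint violation. The proof needs no case distinction, no value-at-risk, and no optimality condition for $\beta$.

(ii) We show that common tie-breaking can replace the uniqueness hypothesis.

(iii) With the same estimate, we recover theorems 2 and 3 of [4] and show that theorem 1 holds with equality for convex $\mathcal X$.

Two ideas are taken from [3, 4]: comparing the methods one objective bound at a time, and viewing the hinge loss as the CVaR loss at $\beta=0$. Our estimate is an instance of the familiar subgradient inequality for the function studied in [6, 7]. What we add is to apply it at $\beta=0$ to an arbitrary infeasible decision, instead of analyzing an optimal solution.

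**Organization.** Section 2 defines the methods. Section 3 contains the entire proof of the main theorem. Section 4 gives the extensions, and Section 5 concludes.

**Notation.** We write $[I]=\{1,\dots,I\}$ and $(\tau)_+=\max\{\tau,0\}$. The dual norm is $\|\cdot\|_*$, and $\mathbb I(\cdot)$ is the indicator of an event. As in [4], "better than" allows equality.

## 2 ALSO-X and ALSO-X#

The *hinge loss* and the *CVaR loss* are

$$
H(x)=\mathbb E\big[(g_x)_+\big],\qquad L(x,\beta)=\varepsilon\beta+\mathbb E\big[(g_x-\beta)_+\big].
$$

In particular, $L(x,0)=H(x)$. For an objective bound $t$, let $\mathcal X_t=\{x\in\mathcal X:c^\top x\le t\}$. The two lower-level problems are

$$
\text{ALSO-X:}\qquad v^A(t)=\min_{x\in\mathcal X_t}H(x), \tag{3}
$$

$$
\text{ALSO-X}\#\text{:}\qquad \min_{x\in\mathcal X_t,\ \beta\le0}L(x,\beta). \tag{4}
$$

A method *accepts* $t$ if the optimal solution it obtains from its lower-level problem has $x\in Z$. The upper-level values $v^A$ and $v^{A\#}$ are the infima of the bounds accepted by ALSO-X and ALSO-X#, respectively, with $\inf\emptyset=+\infty$. These are formulations (3) and (5) of [4].

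As in [4], the definitions presuppose that the lower-level minima are attained when $\mathcal X_t\neq\emptyset$. Remark (ii) below says what the proof gives when the minimum in (4) is not attained.

## 3 ALSO-X# is Better Than ALSO-X

We show that a feasible solution of (3), paired with $\beta=0$, strictly beats every infeasible decision in (4).

**Theorem 1** (theorem 1 of [4]). *Assume that (3) has a unique optimal solution for every $t$ with $\mathcal X_t\ne\emptyset$ and $v^A(t)>0$. If ALSO-X accepts $t$, then every optimal solution of (4) is feasible. Consequently, $v^{A\#}\le v^A$.*

*Proof.* Let $x\notin Z$ and $\beta\le0$. Since $(g_x-\beta)_+\ge(g_x-\beta)\,\mathbb I(g_x>0)$ and $\mathbb P\{g_x>0\}>\varepsilon$, taking expectations gives

$$
L(x,\beta)\ \ge\ H(x)-\beta\big(\mathbb P\{g_x>0\}-\varepsilon\big)\ \ge\ H(x)\ >\ 0. \tag{5}
$$

Now let $\bar x\in Z$ solve (3), and let $x\in\mathcal X_t\setminus Z$. Then $x$ does not solve (3), for otherwise $x$ and $\bar x$ would be two optimal solutions with the positive value $H(x)$. Hence, for every $\beta\le0$,

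$$
L(x,\beta)\ \ge\ H(x)\ >\ H(\bar x)\ =\ L(\bar x,0),
$$

so $(x,\beta)$ does not solve (4). Thus ALSO-X# accepts every bound that ALSO-X accepts. ∎

Three remarks on this proof are in order.

(i) It uses nothing about $g_x$ except integrability, and nothing about $\mathcal X$. It therefore covers nonlinear constraints and discrete decisions. It also holds whichever optimal solutions the two methods return.

(ii) At a bound accepted by ALSO-X, it shows that *every* pair with $x\in\mathcal X_t$, $\beta\le0$, and $L(x,\beta)\le v^A(t)$ has $x\in Z$. Such pairs exist even if (4) has no optimal solution, and any of them may be used in place of one.

(iii) Estimate (5) contains the conservativeness of the CVaR constraint: if $\beta\le0$ and $L(x,\beta)\le0$, then $x\in Z$.

## 4 Extensions

Nothing in this section is needed for Theorem 1. Let $S^A(t)$ be the set of optimal solutions of (3), and let $S^\#(t)$ be the set of $x$-components of optimal solutions of (4).

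### 4.1 Uniqueness Can Be Replaced by Common Tie-breaking

We say that the methods use *common tie-breaking* if both follow the same one of these rules:

- (a) accept $t$ when some optimal $x$ is feasible;
- (b) accept $t$ when every optimal $x$ is feasible;
- (c) test the first optimal $x$ in one fixed total order, provided that first elements exist (e.g., the lexicographic order when $\mathcal X$ is compact).

**Theorem 2.** *If $S^\#(t)\not\subseteq Z$, then*

$$
S^\#(t)\setminus Z\ \subseteq\ S^A(t)\ \subseteq\ S^\#(t). \tag{6}
$$

*Consequently, $v^{A\#}\le v^A$ under common tie-breaking, with no uniqueness assumption.*

*Proof.* Let $(\hat x,\hat\beta)$ solve (4) with $\hat x\notin Z$, and let $\bar x$ solve (3). By (5) and optimality,

$$
H(\bar x)\le H(\hat x)\le L(\hat x,\hat\beta)\le L(\bar x,0)=H(\bar x).
$$

Equality holds throughout, so $\hat x\in S^A(t)$ and $\bar x\in S^\#(t)$. This proves (6).

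Suppose that ALSO-X# rejects a bound $t$ with $\mathcal X_t\neq\emptyset$. Then (6) applies. Under rule (a), $S^\#(t)$ has no feasible point, so neither has its subset $S^A(t)$. Under rule (b), the first inclusion puts an infeasible point in $S^A(t)$. Under rule (c), the first point of $S^\#(t)$ is infeasible, so it belongs to the subset $S^A(t)$ and is first there too. Under each rule, ALSO-X rejects $t$. ∎

We add two remarks.

(i) The conclusion for rule (a) is mentioned, without a separate proof, in the paragraph before theorem 1 of [4].

(ii) Example 3 of [4] shows that ALSO-X# can lose when uniqueness fails. This agrees with Theorem 2, because that example resolves a tie in favor of ALSO-X and against ALSO-X#. Under common tie-breaking, the comparison does not need the uniqueness criteria in section 4 of [4].

### 4.2 ALSO-X# is Better Than Its Weak Form and CVaR Approximation

The weak form of ALSO-X# drops the constraint $\beta\le0$ from (4). Denote its upper-level value by $v^{A\underline\#}$. The CVaR approximation has value

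$$
v^{\mathrm{CVaR}}=\inf\{c^\top x:\ x\in\mathcal X,\ \beta\le0,\ L(x,\beta)\le0\}.
$$

Using the event $\{g_x>\gamma\}$ in place of $\{g_x>0\}$ in the first step of (5), we obtain, for every $x$ and all real $\beta,\gamma$,

$$
L(x,\beta)\ \ge\ L(x,\gamma)+(\gamma-\beta)\big(\mathbb P\{g_x>\gamma\}-\varepsilon\big). \tag{7}
$$

If $x\notin Z$, continuity of probability gives a $\gamma>0$ with $\mathbb P\{g_x>\gamma\}>\varepsilon$. For this $\gamma$, inequality (7) yields

$$
L(x,\gamma)<L(x,\beta)\qquad\text{for all }\beta\le0. \tag{8}
$$

**Theorem 3** (theorems 2 and 3 of [4]). *Whichever optimal solutions are returned, $v^{A\#}\le v^{A\underline\#}\le v^{\mathrm{CVaR}}$.*

*Proof.* Suppose that the weak form accepts $t$ with solution $(\bar x,\bar\beta)$. Since $\bar x\in Z$, inequality (7) with $\gamma=0$ gives $L(\bar x,\beta)\ge L(\bar x,0)$ for all $\beta\ge0$. Hence $(\bar x,\min\{\bar\beta,0\})$ also solves the weak problem, and the two lower-level problems have the same value. Every optimal solution of (4) therefore solves the weak problem, and (8) forces it to be feasible. This proves the first inequality.

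For the second, we follow [4], with (5) in place of the appeal to [5]. Let $(y,\beta')$ satisfy the constraints of the CVaR approximation, and put $t=c^\top y$. Any optimal $(x,\beta)$ of the weak problem satisfies

$$
\varepsilon\beta\le L(x,\beta)\le L(y,\beta')\le0.
$$

Thus $\beta\le0$, and (5) gives $x\in Z$. So the weak form accepts $t$. ∎

### 4.3 Equality When the Deterministic Set is Convex

For convex $\mathcal X$, it is shown in [3] that (3) and (4) have the same value when (3) has an infeasible optimal solution. The strict inequality (8) shows that their solution sets then agree as well.

**Theorem 4.** *Let $\mathcal X$ be convex. If $S^A(t)\not\subseteq Z$, then $S^\#(t)=S^A(t)$. Consequently, $v^{A\#}=v^A$ under the hypothesis of Theorem 1, and also under common tie-breaking.*

*Proof.* Take $\bar x\in S^A(t)\setminus Z$. By (8), some $\gamma>0$ satisfies $L(\bar x,\gamma)<L(\bar x,0)=v^A(t)$. Let $(\hat x,\hat\beta)$ solve (4), so that $L(\hat x,\hat\beta)\le v^A(t)$.

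If $\hat\beta<0$, the open segment joining $(\bar x,\gamma)$ to $(\hat x,\hat\beta)$ contains a point $(z,0)$ with $z\in\mathcal X_t$. Since $g_x$ is convex in $x$, the function $L$ is jointly convex. Hence $H(z)=L(z,0)<v^A(t)$, which is impossible. Every optimal solution of (4) thus has $\hat\beta=0$, and so $S^\#(t)=S^A(t)$.

It follows that, under common tie-breaking, ALSO-X# rejects every bound that ALSO-X rejects. The same holds under the hypothesis of Theorem 1, because $H(\bar x)>0$ makes both sets equal to $\{\bar x\}$. Therefore $v^A\le v^{A\#}$, and Theorems 1 and 2 give the reverse inequality. ∎

Table 1 of [4] reports numerical gains of ALSO-X# over ALSO-X in this setting, with $\mathcal X=[0,1]^n$. By Theorem 4, such gains cannot arise from the exact formulations with common tie-breaking. We have not determined their source. Theorem 4 makes no claim about nonconvex $\mathcal X$ or about type $q$-Wasserstein sets with $q<\infty$.

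## 5 Conclusion

Allowing $\beta<0$ never lowers the loss of an infeasible decision, while every decision can keep its hinge loss by taking $\beta=0$. Passing from ALSO-X to ALSO-X# can therefore help only feasible decisions. This observation proves the main theorem of [4], and it shows that the uniqueness hypothesis serves only to settle ties.
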